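# Superactivation of Anti-degradable Channels at Fixed Error, and Secret Bits from Anti-degradable PPT Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** At error $\epsilon<1/\sqrt2$ in purified distance, an anti-degradable channel generates only a bounded amount of entanglement, however often it is used. We show that this threshold cannot be raised even for a product of two individually useless channels. For every $\epsilon\in(1/\sqrt2,1)$ and every $\ell$, we construct two anti-degradable channels, depending on $\epsilon$ and $\ell$, each of which does no better than a constant channel at error $\epsilon$, for any blocklength. For large $n$, however, $n$ uses of the pair generate entanglement of dimension at least $n^\ell$ at the same error. For private communication, with error and privacy measured by a single parameter $\epsilon\in(1/\sqrt2,1)$, we construct anti-degradable channels with positive partial transpose, again depending on $\epsilon$, that transmit $\Theta(\sqrt n\log|B|)$ secret bits. Here $|B|$ is the output dimension, and no anti-degradable channel exceeds this order.

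## I. Introduction

The quantum and private classical capacities measure how many qubits, or secret bits, a channel carries per use when the error has to vanish. Both are zero for an anti-degradable channel, whose environment can reproduce the receiver's output. If a fixed error is tolerated, such a channel may still carry something, and converse bounds say how much.

Morgan and Winter [1] introduced "pretty strong" converses, which hold for all errors below some constant. For anti-degradable channels, Baghali Khanian and Hirche [2] gave short proofs of two bounds that do not depend on the number $n$ of channel uses:
$$
M(n,\epsilon,\delta)\le \frac1{\cos^2(\alpha+\beta)},\qquad N(n,\epsilon)\le\frac1{1-2\epsilon^2}. \tag{1}
$$
The first bounds the number of messages at error $\epsilon=\sin\alpha$ and privacy $\delta=\sin\beta$, for $\alpha+\beta<\pi/2$. The second bounds the dimension of the generated entanglement for $\epsilon<1/\sqrt2$; see also [3].

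Exponential strong converses have since been proved for anti-degradable channels [4, 5] and for general finite-dimensional channels [6–8]. They exclude positive rates, but allow the code size to grow with $n$. Indeed, the 50% erasure channel carries of order $\sqrt n$ qubits when $\epsilon>1/\sqrt2$ [1, 9]. Castro-Landolt, Ahmed and Smith [10] showed that 50% erasure channels also approach the second bound in Eq. (1).

An erasure channel, though, is sometimes perfect, and one may hope for better bounds on channels that are plainly useless. For instance, a channel with positive partial transpose (PPT) satisfies
$$
N(n,\epsilon)=\Big\lfloor\frac1{1-\epsilon^2}\Big\rfloor\qquad\text{for all } n, \tag{2}
$$
which is also the value for a channel with constant output. We show that, within the anti-degradable class, this improvement extends neither to private communication nor to tensor products.

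For private communication, the first bound in Eq. (1) is attained by a classical channel, so we use the stricter joint criterion for error and privacy [5, 11]. Entanglement-breaking channels then carry at most $1/(1-\epsilon^2)$ messages [11]. For each $\epsilon\in(1/\sqrt2,1)$, Theorem 4 gives channels that are both PPT and anti-degradable, yet carry of order $\sqrt n\log|B|$ secret bits. By Proposition 5, the threshold and the order are optimal. The starting point is the existence of PPT states with secret key [12, 13]. Our contribution is to make the corresponding channel anti-degradable while keeping it PPT and giving the eavesdropper no first-order advantage.

For quantum communication, Theorem 7 gives, for each $\epsilon\in(0,1)$, two anti-degradable channels that both satisfy Eq. (2) at that error. If $\epsilon<1/\sqrt2$, their product comes within one of the second bound in Eq. (1). If $\epsilon>1/\sqrt2$, the code dimension of the product grows at least as fast as any prescribed power of $n$. By Eq. (1), no such passage from bounded to unbounded is possible below $1/\sqrt2$.

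In the superactivation of Smith and Yard [14], and in its finite-blocklength form [15], one of the two channels is not anti-degradable. The closest precursors of our construction are [16, 17], where a PPT channel is activated by a very lossy channel that delivers one of its shield systems. Those protocols leave a small unheralded error. This would do for codes of fixed size, but in our growing codes the errors would accumulate. The new ingredient, Lemma 6, is a PPT channel for which every failure is heralded.

Section II fixes notation, and Section III defines the codes and recalls known bounds. Sections IV and V treat private and quantum communication, respectively. Section VI lists what remains open.

## II. Notation and Preliminaries

All systems are finite dimensional, $|A|$ is the dimension of $A$, and $\log$ is to base 2. We write $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$ for the fidelity and $P=\sqrt{1-F^2}$ for the purified distance. The symbol $\Phi$ denotes a maximally entangled state.

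The Choi operator of $\mathcal N:A'\to B$ is $J(\mathcal N)=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$, and $\Gamma$ denotes transposition of all output systems. The channel is PPT if $J(\mathcal N)^\Gamma\ge0$. Measurement channels are PPT. The property is preserved by tensor products, mixtures, and pre- and post-processing.

A channel is anti-degradable if it is a post-processing of its complementary channel. It then has an extension $A'\to B_0B_1$ with both marginals equal to $\mathcal N$. Tensor products of anti-degradable channels are anti-degradable.

The erasure channel with transmission $t$ is $\mathcal E_t(\rho)=t\rho\oplus(1-t)\operatorname{Tr}\rho$. The qubit amplitude damping channel $\mathcal A_\gamma$ has the isometry
$$
|0\rangle\mapsto|0\rangle^B|0\rangle^E,\qquad |1\rangle\mapsto\sqrt\gamma\,|1\rangle^B|0\rangle^E+\sqrt{1-\gamma}\,|0\rangle^B|1\rangle^E .
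$$
Both are anti-degradable when the parameter is at most $1/2$. Encoding $|i\rangle$ as a single excitation at position $i$ turns $d$ uses of $\mathcal A_\gamma$ into exactly the $d$-dimensional erasure channel $\mathcal E_\gamma$.

We need the channel form of a state found by Horodecki, Pankowski, Horodecki and Horodecki [13]. We include the verification of the properties that we use.

**Lemma 1.** *Let $q=\sqrt2-1$. There is a PPT channel $\mathcal H$ from two qubits to two qubits, with isometry $V:A_H\to B_HE_H$ and a six-dimensional environment $E_H=E_0\oplus E_1$, with the following properties. On input $|x\rangle\langle x|\otimes\mathbb 1/2$, the output is $|x\oplus e\rangle\langle x\oplus e|\otimes \mathbb 1/2$, where $e$ is a random bit with $\Pr[e=1]=q$. If the first output qubit is measured with result $x\oplus e$, the environment is left maximally mixed on $E_e$.*

*Proof.* Put $h_{ij}=(-1)^{ij}/\sqrt2$, $E_0=\mathbb C^2\otimes\mathbb C^2$ and $E_1=\mathbb C^2$. Define the isometry
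$$
\begin{aligned}
V|0,i\rangle&=\sqrt{\tfrac{1-q}2}\sum_j|0,j\rangle|i,j\rangle^{E_0}+\sqrt q\,|1,i\rangle|i\rangle^{E_1},\\
V|1,i\rangle&=\sqrt{1-q}\sum_jh_{ij}|1,j\rangle|j,i\rangle^{E_0}+\sqrt q\sum_jh_{ij}|0,i\rangle|j\rangle^{E_1}.
\end{aligned}
$$
Averaging over $i$ gives the statements about the output and the environment.

Split the Choi operator into blocks labelled by the first input bit and the first output bit. Up to adjoints, its nonzero blocks are
$$
J_{00,00}=J_{11,11}=\tfrac{1-q}2\mathbb 1,\qquad J_{01,01}=J_{10,10}=q\sum_i|ii\rangle\langle ii|,
$$
$$
J_{00,11}=\tfrac{1-q}{\sqrt2}\sum_{i,j}h_{ij}|ij\rangle\langle ji|,\qquad J_{01,10}=q\sum_{i,j}h_{ij}|ii\rangle\langle jj|.
$$
Since $(1-q)/\sqrt2=q$, the partial transpose exchanges the last two blocks and fixes the others. Hence $J^\Gamma=J\ge0$. ∎

## III. Code Definitions

**Entanglement generation codes.** Alice prepares a state on $RA'^n$ with $|R|=N$ and sends $A'^n$ through $\mathcal N^{\otimes n}$. Bob decodes $B^n$ to a system $A$ of dimension $N$, which results in a state $\xi^{RA}$. Let $f_{\mathcal N}(n,N)$ be the largest possible value of $\operatorname{Tr}[\Phi\,\xi^{RA}]$. By linearity, it does not matter whether mixed inputs are allowed. As in [2], the largest dimension achievable with error $P(\Phi,\xi)\le\epsilon$ is
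$$
N_{\mathcal N}(n,\epsilon)=\max\{N: f_{\mathcal N}(n,N)\ge1-\epsilon^2\}.
$$

**Lemma 2** ([3, 10, 18]). *Every channel has $f_{\mathcal N}(n,N)\ge1/N$, with equality for PPT channels. If $1/\gamma\ge 2$ is an integer, then $f_{\mathcal A_\gamma}(n,N)\le\gamma+(1-\gamma)/N$.*

Here the lower bound is attained by a product state, and the PPT bound is due to Rains. The last bound holds for every state that is $1/\gamma$-extendible on Bob's side [10, Theorem 3]. The channel $\mathcal A_\gamma$ has such an extension, which spreads the excitation evenly over $1/\gamma$ outputs.

**Private codes.** Alice encodes a uniformly random message $m\in\{1,\dots,M\}$ into a state on $A'^n$ and keeps a copy of $m$ in $X'$. Bob measures $B^n$ and records his estimate in $X$, while Eve holds the environment $E^n$. Let $\xi^{XX'E^n}$ be the final state, and let $\rho^{XX'}=\frac1M\sum_m|mm\rangle\langle mm|$.

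In [2], error and privacy are the separate conditions
$$
P(\xi^{XX'},\rho^{XX'})\le\epsilon,\qquad P(\xi^{X'E^n},\rho^{X'}\otimes\omega^{E^n})\le\delta
$$
for some state $\omega$. With these conditions, the first bound in Eq. (1) cannot be improved even for entanglement-breaking channels. To see this, take the completely dephasing channel on $M$ levels. Let Alice send $m$ with probability $\cos^2\alpha$, and a uniformly random other symbol otherwise. If $\cos\theta=M^{-1/2}$ and $0\le\alpha\le\theta$, this code has error $\sin\alpha$ and, with $\omega$ uniform, privacy $\sin(\theta-\alpha)$.

We therefore use the criterion of [5, 11]. A code has *joint error* $\epsilon$ if, for some state $\omega$,
$$
P\big(\xi^{XX'E^n},\rho^{XX'}\otimes\omega^{E^n}\big)\le\epsilon .
$$
The largest $M$ for which such a code exists is denoted by $K_{\mathcal N}(n,\epsilon)$.

**Lemma 3** (Lemmas 3.1 and 3.2 in [5]). *For a private code of size $M$ and joint error $\epsilon$, there are a pure state on $RA'^n$, for some system $R$, and a projector $\Pi$ on $RB^nG$ with the following properties.*

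1. *With the ancilla $G$ in the state $|0\rangle$, the test $\Pi$ accepts the channel output with probability at least $1-\epsilon^2$.*
2. *Suppose two copies $\Pi,\Pi'$ act on the same $R$, on separate ancillas, and on receiver systems whose common part is $C$. Then $\|\Pi\Pi'\|\le|C|/M$.*

## IV. Lower Bound for Private Communication

In this section we show that a channel can be both PPT and anti-degradable and still carry, in order of magnitude, as many secret bits as any anti-degradable channel.

A standard way to make a channel anti-degradable is to exchange its output and its environment with probability $1/2$ [19]. For $\mathcal H$, this would destroy the PPT property. We instead give Bob only the outcome of a Bell measurement on the environment and an extra input.

For $r\ge1$, the channel $\mathcal N_r$ has input $A_H^rS$, where $S\cong E_H^r$. Let $\{|\Phi_z\rangle\}$ be a basis of maximally entangled states of $E_H^rS$. The isometry of $\mathcal N_r$ is
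$$
\frac1{\sqrt2}\,(V^{\otimes r}\otimes\mathbb 1_S)\ \oplus\ \frac1{\sqrt2}\sum_z|z\rangle^Z|z\rangle^{Z'}\langle\Phi_z|\,(V^{\otimes r}\otimes\mathbb 1_S).
$$
In the first branch Bob receives $B_H^r$ and Eve receives $E_H^rS$. In the second, Bob receives $Z$ and Eve receives $B_H^rZ'$. The two branches are orthogonal for each party. Thus $|A'|=24^r$ and $|B|=4^r+36^r\le40^r$.

**Theorem 4.** *Every $\mathcal N_r$ is PPT and anti-degradable. Let $1/\sqrt2<\epsilon<1$, and let $a>0$ be the $\epsilon^2$-quantile of the standard normal distribution. There is $r_0=r_0(\epsilon)$ such that, for each $r\ge r_0$ and all sufficiently large $n$,*
$$
\log K_{\mathcal N_r}(n,\epsilon)\ge\frac a{300}\sqrt n\,\log|B| .
$$
*If $\epsilon\ge\sqrt3/2$, then already $\log K_{\mathcal N_1}(n,\epsilon)=\Omega(\sqrt n)$.*

*Proof.* The channel is an equal, flagged mixture of $\mathcal H^{\otimes r}\otimes\operatorname{Tr}_S$ and a measurement, so it is PPT. Eve can simulate it as follows. In the first branch she performs the Bell measurement, and in the second she discards $Z'$. In each case she obtains what Bob receives in the other branch. Hence $\mathcal N_r$ is anti-degradable.

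*Reduction to a classical channel.* In use $j$, Alice puts a string $x_j\in\{0,1\}^r$ into the first qubits of the $r$ copies of $A_H$. All other inputs, including $S$, are maximally mixed. For any state $\sigma$ on $B_H^rE_H^r$,
$$
\langle\Phi_z|\,\sigma\otimes\frac{\mathbb 1_S}{|S|}\,|\Phi_z\rangle=\frac{\sigma^{B_H^r}}{|S|^2},
$$
so $z$ is uniform and independent of $x_j$ and $B_H^r$. Bob ignores $z$. In the first branch he measures the first qubit of each $B_H$.

By Lemma 1 we obtain the following classical wiretap channel. A fair bit $b_j$ is known to Bob and Eve. Independently, a noise string $e_j\in\{0,1\}^r$ is drawn from the distribution $p$ of $r$ independent bits, each equal to 1 with probability $q$.

- If $b_j=1$, Bob sees $x_j\oplus e_j$ and Eve sees $e_j$.
- If $b_j=0$, Bob sees nothing and Eve sees $x_j\oplus e_j$.

Eve's actual system can be prepared from this classical view by a fixed channel. By monotonicity of the fidelity, it suffices to find a code for the classical channel.

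*A good event.* Let $\lambda_j=\log(2^rp(e_j))$. It has mean $rI$ and variance $rv$, where $I=1-h_2(q)=0.0213\ldots$, $h_2$ is the binary entropy, and $v=q(1-q)/4$. Set
$$
i_B=\sum_jb_j\lambda_j,\qquad i_E=\sum_j(1-b_j)\lambda_j,\qquad \Delta=i_B-i_E,\qquad\Sigma=i_B+i_E-nrI .
$$
Then $\Delta$ and $\Sigma$ are centred and uncorrelated, with variances $n(r^2I^2+rv)$ and $nrv$.

Fix a constant $c>0$, to be chosen later, and put $u=c\sqrt n$. Define
$$
\mathcal T=\{\Delta\ge95u,\ |\Sigma|\le2u\},\qquad g=\Pr[\mathcal T].
$$
This event does not depend on the input. Let $\log M=\lceil90u\rceil$ and $\log L=\lfloor nrI/2-45u\rfloor$. For large $n$ we have $u\ge2$, $L\ge1$ and $g>0$. On $\mathcal T$ we then have
$$
i_B\ge\log(ML)+u,\qquad i_E\le\log L-u. \tag{3}
$$

*The code.* We apply the usual random wiretap code [20, 21] on the event $\mathcal T$. Choose $ML$ independent uniform codewords $x(m,l)\in\{0,1\}^{rn}$. To send $m$, Alice transmits $x(m,l)$ with $l$ uniform.

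Writing $y_j$ for his observations, Bob gives a candidate codeword $x'$ the score
$$
\sum_{j:\,b_j=1}\log\big(2^rp(y_j\oplus x'_j)\big).
$$
He looks for a unique pair $(m,l)$ whose score is at least $\log(ML)+u$, and guesses arbitrarily if there is none. On $\mathcal T$, the transmitted codeword passes, by Eq. (3). For any other codeword, $2^{\text{score}}$ has expectation 1. By Markov's inequality and the union bound, the probability that $\mathcal T$ occurs and Bob errs is at most $2^{-u}$ on average over codebooks.

Let $w$ be Eve's view of all $n$ uses, and let $\nu(w)$ be its distribution for a uniform input. Let $Q(w|x)$ be the probability, given $x$, that she sees $w$ and $\mathcal T$ occurs. Its average $\mu(w)$ over uniform $x$ has total mass $g$. The pair $(x,w)$ determines all $b_j$ and $e_j$, and Eq. (3) gives
$$
Q(w|x)=\mathbf 1_{\mathcal T}\,2^{i_E}\nu(w)\le L\,2^{-u}\nu(w).
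$$
Therefore $\frac1L\sum_lQ(w|x(m,l))$ has mean $\mu(w)$ and variance at most $2^{-u}\nu(w)\mu(w)$. By Cauchy–Schwarz, its expected $\ell_1$ distance from $\mu$ is at most $2^{-u/2}$.

Let $\mu_m(w)$ be the probability, given $m$, that Eve sees $w$, $\mathcal T$ occurs and Bob is correct. The two estimates show that some codebook satisfies
$$
\frac1M\sum_m\|\mu_m-\mu\|_1\le\zeta:=2^{-u}+2^{-u/2}.
$$
Take $\omega=\mu/g$. The fidelity with the ideal state obeys
$$
F\ge\frac1M\sum_{m,w}\sqrt{\mu_m(w)\,\omega(w)}\ge\frac1{M\sqrt g}\sum_{m,w}\min\{\mu_m(w),\mu(w)\}\ge\frac{g-\zeta}{\sqrt g}.
$$
Thus $F^2\ge g-2\zeta$, where $\zeta\to0$. It remains to choose $c$ so that $\liminf_n g>1-\epsilon^2$.

*Choice of parameters.* Take $c=arI/100$, and let $\mathsf Z$ be standard normal. The central limit theorem for $\Delta$ and Chebyshev's inequality for $\Sigma$ give
$$
\liminf_n g\ge\Pr[\mathsf Z\ge0.95a]-\frac{2500\,v}{a^2I^2r}.
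$$
The first term exceeds $\Pr[\mathsf Z\ge a]=1-\epsilon^2$, so the whole expression does too once $r$ is large. Since $0.9I>(\log40)/300$, we obtain
$$
\log M\ge0.9\,arI\sqrt n\ge\frac a{300}\sqrt n\log|B| .
$$

For $r=1$, the pair $(\Delta,\Sigma)/\sqrt n$ converges to two independent centred Gaussians, of which the first has the larger variance. Hence $\lim_n\Pr[\Delta>|\Sigma|]>1/4$. For small enough $c$ we get $\lim_ng>1/4$, which suffices when $\epsilon^2\ge3/4$. ∎

The next bound shows that Theorem 4 is optimal in its threshold and in its dependence on $n$ and $|B|$. The proof follows the decoder placement method of [4, 5]. We replace their polynomial approximation by Jensen's formula, which avoids a factor $\log n$.

**Proposition 5.** *Let $\mathcal N:A'\to B$ be anti-degradable with $|B|\ge2$. For every $n$ and every $\epsilon<1$,*
$$
\log K_{\mathcal N}(n,\epsilon)\le\Big(1+2\pi\log\frac1{1-\epsilon^2}\Big)\sqrt n\,\log|B| .
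$$
*If $\epsilon<1/\sqrt2$, then also $K_{\mathcal N}(n,\epsilon)\le1/(1-2\epsilon^2)$.*

*Proof.* Take a code of size $M$, with the state and test of Lemma 3. Apply the extension $A'\to B_0B_1$ in every use, and let $|\chi\rangle$ purify the result. A string $x\in\{0,1\}^n$ selects one output from each use. The test placed on these outputs accepts with probability at least $1-\epsilon^2$.

Complementary strings select disjoint systems. For them,
$$
2(1-\epsilon^2)\le\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|\le1+1/M,
$$
which is the second claim.

For the first claim, let $\Lambda_x$ be the operator $\langle0|\Pi|0\rangle_G$ placed according to $x$, and let $|v_x\rangle=\Lambda_x|\chi\rangle$. Write $k(x,y)$ for the number of positions in which $x$ and $y$ agree. Lemma 3 gives
$$
|\langle v_x|v_y\rangle|\le\min\{1,|B|^{k(x,y)}/M\}\le2^{k(x,y)}M^{-1/\log|B|}, \tag{4}
$$
where we used $\min\{1,t\}\le t^{1/\log|B|}$. Consider the polynomial
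$$
\phi(z)=2^{-n}\sum_{x,y}\Big(\frac{1+z}2\Big)^{k(x,y)}\Big(\frac{1-z}2\Big)^{n-k(x,y)}\langle v_x|v_y\rangle .
$$
The weights form a tensor power of a normal $2\times2$ matrix with eigenvalues $1$ and $z$. Hence $|\phi|\le1$ on the unit disc. Moreover,
$$
\phi(0)=\Big\|2^{-n}\sum_xv_x\Big\|^2\ge(1-\epsilon^2)^2 .
$$
By Eq. (4), $|\phi(-e^{i\theta})|\le M^{-1/\log|B|}e^{n|\theta|}$. We use this estimate for $|\theta|\le n^{-1/2}$, and $|\phi|\le1$ elsewhere. Jensen's formula then yields
$$
2\ln(1-\epsilon^2)\le\frac1{2\pi}\int_{-\pi}^{\pi}\ln|\phi(-e^{i\theta})|\,d\theta\le\frac1{2\pi}\Big(1-\frac{2\ln M}{\sqrt n\log|B|}\Big).
$$
Rearranging, with $1/(2\ln2)<1$, proves the claim. ∎

## V. Lower Bound for Quantum Communication

In this section we construct the superactivating pair. We first need a PPT channel that locks a qubit, such that any one of $m$ keys unlocks it and every failure is heralded.

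The lock is built from the Hadamard-twisted swap of [13]. The use of several keys follows the shields of [17]. The lock is only approximately PPT, so noise has to be added. We make that noise detectable by a Choi operator that has a kernel although its partial transpose is positive definite. A related use of bound entanglement, for exact probabilistic state conversion, is due to Ishizaka [22].

**Lemma 6.** *Let $m\ge1$ and $0<\eta<1$. There are a number $t\ge1-\eta$ and a PPT channel $\mathcal G$, whose input is a qubit and $m$ systems $S_1,\dots,S_m$ of equal dimension, with the following property. Let each $S_j$ be maximally entangled with a system $\bar S_j$. Then, for each $j$, a decoder acting only on $\bar S_j$ and the output of $\mathcal G$ realizes exactly the erasure channel $\mathcal E_t$ on the qubit.*

*Proof.* Let $d$ be a power of two. Let $H$ be a symmetric $d\times d$ Hadamard matrix with entries $\pm1$, with its diagonal replaced by zeros. Then $\|H\|\le\sqrt d+1\le2\sqrt d$. Define
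$$
W=\sum_{i,j}H_{ij}|ij\rangle\langle ji|,\qquad C=\sum_i|ii\rangle\langle ii| .
$$
The operator $W$ is Hermitian, its partial traces vanish, and $W^2=\mathbb 1-C$. Its partial transpose $W^\Gamma=\sum_{i,j} H_{ij}|ii\rangle\langle jj|$ is supported on $C$ and has norm at most $2\sqrt d$.

For a bit $a$, let $\mathcal K_a$ be the channel with Choi operator $(\mathbb 1+(-1)^aW)/d$. Measuring $W$ on its normalized Choi state gives $(-1)^a$ with probability $1-1/d$, and $0$ otherwise. Let $\mathcal U_{ab}$ be conjugation by the Pauli operator $X^aZ^b$, and put
$$
\mathcal G_1=\frac14\sum_{a,b}\mathcal U_{ab}\otimes(\mathcal K_a\otimes\mathcal K_b)^{\otimes m}.
$$

*The channel $\mathcal G_1$ is almost PPT.* Expand $J(\mathcal G_1)^\Gamma$ according to the set $T\subseteq\{1,\dots,2m\}$ of factors in which $W^\Gamma$ is chosen. The term with $T=\emptyset$ is a positive multiple of the identity. Since $\|J(\mathcal U_{ab})^\Gamma\|=1$, every other term is bounded below by
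$$
-2\Big(\frac2{\sqrt d}\Big)^{|T|}J_T,\qquad J_T=\frac{\mathbb 1}2\otimes C^{\otimes T}\otimes\Big(\frac{\mathbb 1}d\Big)^{\otimes T^c}.
$$
Here $J_T$ is the Choi operator of the channel that completely dephases the systems in $T$ and completely depolarizes all others. It is diagonal, so $J_T^\Gamma=J_T$. A suitable mixture $\mathcal G_0$ of these channels therefore satisfies
$$
J(\mathcal G_1)^\Gamma\ge-\kappa\,J(\mathcal G_0),\qquad J(\mathcal G_0)^\Gamma=J(\mathcal G_0),\qquad\kappa=2\Big[\Big(1+\frac2{\sqrt d}\Big)^{2m}-1\Big]. \tag{5}
$$

*Detectable noise.* Let $\mathcal R$ and $\mathcal S$ be the qubit channels with
$$
J(\mathcal R)=\frac{\mathbb 1}2,\qquad J(\mathcal S)=\frac{\mathbb 1+\mathbb F}3,
$$
where $\mathbb F$ is the swap. A singlet test on the normalized Choi state succeeds with probability $1/4$ for $\mathcal R$, and never for $\mathcal S$. Nevertheless,
$$
J(\mathcal S)^\Gamma=\frac{\mathbb 1+2\Phi}3\ge\frac23\,J(\mathcal R)^\Gamma. \tag{6}
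$$

Choose $r$ with $(3/4)^r\le\eta/3$, and define
$$
\mathcal G=\Big(1-\frac\eta3\Big)\,\mathcal G_1\otimes\mathcal R^{\otimes mr}+\frac\eta3\,\mathcal G_0\otimes\mathcal S^{\otimes mr}.
$$
The system $S_j$ consists of the $j$-th pair of $d$-level inputs together with $r$ of the $mr$ additional qubits. By Eqs. (5) and (6),
$$
J(\mathcal G)^\Gamma\ge\Big[\frac\eta3\Big(\frac23\Big)^{mr}-\kappa\Big]\,J(\mathcal G_0)\otimes\Big(\frac{\mathbb 1}2\Big)^{\otimes mr}.
$$
The numbers $m$, $r$ and $\eta$ are already fixed, and $\kappa\to0$ as $d\to\infty$. We can therefore choose $d\ge6/\eta$ so that $\mathcal G$ is PPT.

*Decoding.* Bob pairs each part of $\bar S_j$ with the corresponding output. He tests the $r$ qubit pairs for the singlet, and measures $W$ on the two $d$-level pairs. He accepts if he finds at least one singlet and both values of $W$ are nonzero. Otherwise he declares an erasure.

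A singlet rules out the second term of $\mathcal G$. In the first term, nonzero values of $W$ reveal $a$ and $b$ without error. On acceptance, Bob can thus undo $\mathcal U_{ab}$ exactly. The acceptance probability does not depend on the input qubit, and equals
$$
t=\Big(1-\frac\eta3\Big)\Big(1-\Big(\frac34\Big)^r\Big)\Big(1-\frac1d\Big)^2\ge1-\eta .\qquad∎
$$

**Theorem 7.** *Let $0<\epsilon<1$, and let $\ell\ge1$ be an integer. There are an anti-degradable PPT channel $\mathcal M$ and an anti-degradable amplitude damping channel $\mathcal A_\gamma$, depending on $\epsilon$ and $\ell$, such that*
$$
N_{\mathcal M}(n,\epsilon)=N_{\mathcal A_\gamma}(n,\epsilon)=\Big\lfloor\frac1{1-\epsilon^2}\Big\rfloor\qquad\text{for every }n,
$$
*whereas for all sufficiently large $n$,*
$$
N_{\mathcal M\otimes\mathcal A_\gamma}(n,\epsilon)\ \ge\
\begin{cases}
\big\lceil\frac1{1-2\epsilon^2}\big\rceil-1, & \epsilon<1/\sqrt2,\\[2pt]
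\ell, & \epsilon=1/\sqrt2,\\[2pt]
n^\ell, & \epsilon>1/\sqrt2 .
\end{cases}
$$

*Proof.* Let $N_0=\lfloor1/(1-\epsilon^2)\rfloor$. Choose $\gamma$ so that $1/\gamma\ge2$ is an integer and $\gamma+1/(N_0+1)<1-\epsilon^2$. Let
$$
\mathcal M=\mathcal E_{1/2}\circ\mathcal G ,
$$
where $\mathcal G$ comes from Lemma 6, with $m$ and $\eta$ to be chosen, and the erasure acts on its whole output. This channel is PPT. It is anti-degradable because the environment of $\mathcal E_{1/2}$ reproduces its output. By Lemma 2, both $\mathcal M$ and $\mathcal A_\gamma$ have $N(n,\epsilon)=N_0$ for every $n$.

*An exact erasure channel.* Alice uses $\mathcal M$ once, with inputs as in Lemma 6. She sends each $\bar S_j$ through $|S_j|$ uses of $\mathcal A_\gamma$, in the single-excitation encoding. Each key arrives intact with probability $\gamma$, independently of the others, and Bob knows which keys arrived. He decodes if he has the output of $\mathcal G$ and at least one key, and declares an erasure otherwise. Thus $m|S_1|$ uses of $\mathcal M\otimes\mathcal A_\gamma$ realize exactly the qubit erasure channel $\mathcal E_\tau$, with
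$$
\tau=\frac t2\big(1-(1-\gamma)^m\big)\le\frac12 .
$$

*Increasing the dimension.* We now use a single-excitation code, similar in spirit to the Dicke-state codes of [10]. Take $D$ blocks of $L$ uses of $\mathcal E_\tau$. Encode $|0\rangle$ as the all-zero state. For $1\le i\le D$, encode $|i\rangle$ as the uniform superposition of one excitation over block $i$.

Suppose $T_i$ qubits of block $i$ arrive. Bob maps the all-zero state to $|0\rangle$. For each $i$ with $T_i\ge1$, he maps the uniform excitation of these $T_i$ qubits to $|i\rangle$. For this erasure pattern, the resulting channel on $\mathbb C^{D+1}$ has Kraus operators
$$
|0\rangle\langle0|+\sum_{i\ge1}\sqrt{T_i/L}\,|i\rangle\langle i|\qquad\text{and}\qquad\sqrt{1-T_i/L}\,|0\rangle\langle i|\quad(1\le i\le D).
$$
The $T_i$ are independent and binomial with mean $\tau L$. Put
$$
s=\big(\mathbb E\sqrt{T_1/L}\big)^2\le\tau,\qquad Y=|0\rangle\langle0|+\sqrt s\sum_{i\ge1}|i\rangle\langle i| .
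$$
Averaging over the erasure patterns gives the channel
$$
\mathcal W_D(\rho)=Y\rho Y+\sum_{i\ge1}\langle i|\rho|i\rangle\Big[(\tau-s)\,|i\rangle\langle i|+(1-\tau)\,|0\rangle\langle0|\Big]. \tag{7}
$$

By the law of large numbers, $s\to\tau$ as $L\to\infty$. So $m$, $\eta$ and $L$ can be chosen to bring $s$ as close to $1/2$ as we wish. These choices do not depend on $D$. With the constant $c=Lm|S_1|$, we have realized $\mathcal W_D$ by $cD$ uses of $\mathcal M\otimes\mathcal A_\gamma$, for every $D$.

*The cases $\epsilon\le1/\sqrt2$.* Let $N$ be the claimed dimension, which we may assume to be at least 2. In both cases, $\frac12+\frac1{2N}>1-\epsilon^2$. Take $D=N-1$, and send half of the unit vector proportional to $|00\rangle+\sqrt s\sum_{i\ge1}|ii\rangle$. The first term of Eq. (7) alone gives
$$
f_{\mathcal M\otimes\mathcal A_\gamma}(n,N)\ge s+\frac{1-s}N\qquad\text{for } n\ge c(N-1). \tag{8}
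$$
For $s$ close enough to $1/2$, this is at least $1-\epsilon^2$.

*The case $\epsilon>1/\sqrt2$.* For $k\ge\ell+3$ with $k-\ell-1$ even, let $p_k$ be the probability of at most $(k-\ell-1)/2$ heads in $k$ fair coin tosses. Since $p_k\to1/2$, we can fix $k$ with $p_k>1-\epsilon^2$. We then fix $s$ so close to $1/2$ that $(2s)^kp_k\ge1-\epsilon^2$.

Restrict the input of $\mathcal W_D$ to the span of $|1\rangle,\dots,|D\rangle$, and read $|0\rangle$ as the erasure flag. Since $1-\tau\ge s$, Eq. (7) shows that $\mathcal W_D-2s\,\mathcal E_{1/2}$ is completely positive. The same then holds for $\mathcal W_D^{\otimes k}-(2s)^k\mathcal E_{1/2}^{\otimes k}$.

For every prime power $D\ge k$, there is a quantum MDS code that encodes $\ell+1$ systems of dimension $D$ into $k$ such systems and corrects any $(k-\ell-1)/2$ erasures [23]. Over $\mathcal E_{1/2}^{\otimes k}$ it achieves overlap at least $p_k$ with $\Phi$. Consequently,
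$$
f_{\mathcal M\otimes\mathcal A_\gamma}(ckD,\,D^{\ell+1})\ge(2s)^kp_k\ge1-\epsilon^2 .
$$
Given a large $n$, let $D$ be the largest power of two not exceeding $n/(ck)$, and leave the remaining uses idle. Then
$$
N_{\mathcal M\otimes\mathcal A_\gamma}(n,\epsilon)\ge\Big(\frac n{2ck}\Big)^{\ell+1}\ge n^\ell
$$
for all sufficiently large $n$. ∎

## VI. Discussion

The quantum bound of [2] is equivalent to $f(n,N)\le s+(1-s)/N$ with $s=1/2$. A PPT channel obeys this inequality with $s=0$, and a very lossy channel obeys it with $s$ near 0. By Eq. (8), the product of two such anti-degradable channels can require $s$ arbitrarily close to $1/2$. For secret bits under the joint criterion, assuming PPT on top of anti-degradability improves neither the threshold $1/\sqrt2$ nor the order of growth above it.

Our examples depend on $\epsilon$, and we have not tried to keep their dimensions small. In particular, $\mathcal A_\gamma$ alone has unbounded code size once $\epsilon^2>1-\gamma$. We have therefore not shown that two anti-degradable channels whose code sizes are bounded at *every* error below 1 can have a product with unbounded code size. We also leave open whether a single anti-degradable PPT channel can carry unboundedly many secret bits at every joint error above $1/\sqrt2$.

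## References

[1] C. Morgan and A. Winter, IEEE Trans. Inf. Theory **60**, 317 (2014).

[2] Z. Baghali Khanian and C. Hirche, "On strong converse bounds for the private and quantum capacities of anti-degradable channels," arXiv:2507.15661.

[3] E. Kaur, S. Das, M. M. Wilde and A. Winter, Phys. Rev. A **104**, 022401 (2021).

[4] T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß and N. Wyderka, "Sharp quantum capacity thresholds: Exponential strong converses for degradable and antidegradable channels," arXiv:2608.01308.

[5] M. M. Wilde, "An exponential strong converse for private communication over degradable quantum channels," arXiv:2609.32515.

[6] H.-C. Cheng and M. Tomamichel, "No information transmission through quantum channels above capacity," arXiv:2609.08998.

[7] S. Beigi and M. Tomamichel, "Strong converses for quantum channel capacities from blowing-up lemmata," arXiv:2609.11771.

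[8] H.-C. Cheng, C. Hirche and M. Tomamichel, "The exact strong converse exponent for private communication over quantum channels," arXiv:2609.38144.

[9] S. Beigi, N. Datta and F. Leditzky, J. Math. Phys. **57**, 082203 (2016).

[10] C. Castro-Landolt, R. G. Ahmed and G. Smith, "Optimal fidelity over zero-capacity erasure channels," arXiv:2611.30902.

[11] M. M. Wilde, M. Tomamichel and M. Berta, IEEE Trans. Inf. Theory **63**, 1792 (2017).

[12] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, Phys. Rev. Lett. **94**, 160502 (2005).

[13] K. Horodecki, Ł. Pankowski, M. Horodecki and P. Horodecki, IEEE Trans. Inf. Theory **54**, 2621 (2008).

[14] G. Smith and J. Yard, Science **321**, 1812 (2008).

[15] M. Parentin, B. Bergh, N. Datta and M. M. Wilde, "Onset of superactivation of quantum capacity," arXiv:2604.27042.

[16] F. G. S. L. Brandão, J. Oppenheim and S. Strelchuk, Phys. Rev. Lett. **108**, 040501 (2012).

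[17] T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. Pérez-García and S. Strelchuk, Nat. Commun. **6**, 6739 (2015).

[18] E. M. Rains, Phys. Rev. A **60**, 179 (1999).

[19] G. Smith and J. A. Smolin, "Additive extensions of a quantum channel," arXiv:0712.2471.

[20] A. D. Wyner, Bell Syst. Tech. J. **54**, 1355 (1975).

[21] M. Hayashi, IEEE Trans. Inf. Theory **52**, 1562 (2006).

[22] S. Ishizaka, Phys. Rev. Lett. **93**, 190501 (2004).

[23] M. Grassl, T. Beth and M. Rötteler, Int. J. Quantum Inf. **2**, 55 (2004).
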